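# Widening the Search: Exact Conditions for the Consistency of a Greedy Random Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denil, Matheson and de Freitas proved the consistency of a random forest that fits its leaves on held-out data and searches for each split only within the range of $m$ random points. We show that the held-out data can be dispensed with, and we determine how fast the search range may widen. Let $k_n$ be the minimum leaf size. In dimension at least three, with the CART criterion, the forest is consistent for all distributions with bounded response if and only if $k_n\to\infty$ and $m_n=o(\log(n/k_n))$. These conditions also give strong consistency for unbounded responses, in every dimension, under any split criterion and with no density assumption. For fixed $m$ we obtain a polynomial rate of convergence.

## 1 Introduction

Most consistency theorems for the random forests of Breiman (2001) either restrict the regression function or modify the algorithm. When the algorithm is modified, one would like to know whether the change is needed by the forest or only by the proof.

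We study this question for the model of Denil, Matheson and de Freitas (2014), whose authors single out two departures from Breiman's algorithm. Each tree splits the data, using one part to choose its cuts and the other to fit its leaves. Each cut is also confined to the range of $m$ points sampled from the cell. Their theorem gives consistency for fixed $m$, a bounded regression function, and covariates with a density bounded above and below.

In this paper we show that data splitting and both distributional restrictions can be removed, and that $m$ may tend to infinity. The restricted search cannot be removed. Consistency is guaranteed when $m_n=o(\log(n/k_n))$, and for every other sequence there is a counterexample in dimension three or more. This includes the boundary case $m_n\asymp\log(n/k_n)$.

## 2 Related work

Forests with unrestricted CART splits are consistent for additive models (Scornet et al., 2015; Klusowski and Tian, 2024) and under impurity decrease conditions (Chi et al., 2022; Blum et al., 2023). Wager and Athey (2018) and Bladt and Lemvig (2026) allow general smooth regression functions. They use data splitting and a density bounded above and below, and their regularity conditions send a fixed fraction of the data to each child.

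The closest positive result is that of Chen and Wang (2023). They state strong consistency for a related forest without data splitting, assuming a positive density and $k_n/\log n\to\infty$, and they indicate that their method extends to the model of Denil et al. (2014). They do not consider a widening search range, rates, or necessity.

Several earlier ideas appear in our proofs. Shrinking cells by randomized cuts in rank space goes back to Biau et al. (2008). That paper also uses stripes to draw a greedy tree away from a checkerboard, and our main counterexample has the same outline. It must, however, control a tree that is forced to cut away from the boundary, at every depth. Uniform bounds over data-dependent partitions follow Nobel (1996), and exchanging sample points follows Stone (1977). The argument for bounded leaf sizes adapts one of Chetverikov et al. (2026).

## 3 Random Forests

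Let $\mathcal D_n=\{(X_i,Y_i)\}_{i=1}^n$ be independent copies of $(X,Y)\in\mathbb R^D\times\mathbb R$. Write $\mu$ for the law of $X$, $f(x)=\mathbb E[Y\mid X=x]$, and $\|\cdot\|$ for the norm of $L^2(\mu)$.

We assume throughout that the coordinates of $X$ have no atoms. This amounts to breaking ties at random. In the training and query points, replace a coordinate value $v$ by an independent uniform draw from $[F(v-),F(v)]$, where $F$ is the marginal distribution function. The original covariate is a function of the new one, and the regression problem is unchanged.

A forest averages $M_n\ge1$ trees, grown independently given the data. Suppose a cut sends a fraction $\hat u$ of a cell's points to the left, and the two children have mean responses $\bar Y'$ and $\bar Y''$. Its *CART score* is
$$\hat\sigma=\sqrt{\hat u(1-\hat u)}\,|\bar Y'-\bar Y''|,$$
or zero if a child is empty. Thus $\hat\sigma^2$ is the usual reduction in mean squared error.

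## 4 Algorithm

The parameters are a fixed $\lambda\ge0$, a leaf size $1\le k=k_n<n$, and $m=m_n\in\{1,2,\dots,\infty\}$.

### 4.1 Tree construction

*With data splitting*, each tree labels each observation a structure point or an estimation point by a fair coin, and we put $\theta=1/2$. *Without data splitting*, every observation has both labels and $\theta=1$. We write $N^s(A)$ and $N^e(A)$ for the numbers of structure and estimation points in $A$.

### 4.2 Leaf expansion

A cell with $N$ structure points draws $\min(1+\operatorname{Poisson}(\lambda),D)$ distinct candidate dimensions uniformly. Independently it draws $\min(m,N)$ of its structure points without replacement, which we call *probes*. In each candidate dimension, the search range is the closed interval spanned by the probes.

The candidate thresholds form a finite nonempty subset of the range, determined by the structure points and the probes. We require only that this set meet $[v,v')$ whenever $v<v'$ are consecutive structure values in the range. A threshold $t$ separates $\{x_j\le t\}$ from $\{x_j>t\}$. The cut is *admissible* if both children contain at least $k$ estimation points. A cell is a leaf exactly when it has no admissible candidate, which includes the case $N=0$.

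A *rule* selects an admissible candidate. It may use all the data, the labels, and the random draws at the cell and its ancestors. A *ranking rule* orders the candidates using only the cell's structure points and draws, and takes the first admissible one. The rule of Denil et al. (2014) is of this kind. The *CART rule* is the ranking rule that orders by the CART score of the structure points.

### 4.3 Prediction

Let $A_n(x)$ be the leaf containing $x$. The tree prediction $f_n(x)$ is the mean response of the estimation points in $A_n(x)$, or zero if there are none.

## 5 Consistency

**Definition 1.** Estimators $\{f_n\}$ are *consistent* if $\mathbb E\|f_n-f\|^2\to0$. They are *strongly consistent* if also $\mathbb E[\|f_n-f\|^2\mid\mathcal D_n]\to0$ almost surely.

By Jensen's inequality, either property passes from a tree to the forest, whatever $M_n$ is. Our class of algorithms is preserved by increasing homeomorphisms of the coordinates, so we may take $X\in[0,1]^D$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $D$ and $\lambda$.

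Let $\mathcal U_q$ be the class of unions of leaves of axis-parallel trees with at most $q$ leaves. Put
$$\psi(q)=q\log(2+n/q),\qquad \delta_k=\sqrt{\frac{\log 2k}{k}},\qquad \gamma=\frac{e^{-\lambda}}{64Dm}.$$
Fix a function $W$ of $(X,Y)$ with $|W|\le1$. Lemma 7 in Appendix A gives an event $G$, determined by the data and labels, with $\mathbb P(G^c)\le Cn^{-4}$. On $G$, for all $q$, all $U\in\mathcal U_q$ and $N\in\{N^s,N^e\}$,
$$n\mu(U)\le C\big(N(U)+\psi(q)\big),\tag{1}$$
$$N(U)\le C\big(n\mu(U)+\psi(q)\big).\tag{2}$$
Also on $G$, for every $h$ with $|h|\le1$ that is constant on the leaves of a tree with at most $n/k$ leaves,
$$\Big|\frac1{\theta n}\sum_{i\text{ estimation}}(W_i-h(X_i))^2-\mathbb E(W-h(X))^2\Big|\le C\delta_k.\tag{3}$$

We first show that expansion rarely stops in a large cell.

**Proposition 2.** *Fix the data, the labels, a point $x$, and numbers $K\ge1$ and $K'\ge64K$. Suppose that in every cell containing $x$ and $N\ge K'$ structure points, each cut leaving at least $\sqrt{KN}$ structure points on both sides is admissible. Then, for every rule and every $m$,*
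$$\mathbb P\big(N^s(A_n(x))\ge K'\big)\le C\sqrt{K/K'}.$$

*Proof.* Consider such a cell. Let $m'=\min(m,N)$, $\kappa=\lceil\sqrt{KN}\rceil\le N/4$ and $J=N-2\lceil N/4\rceil\ge N/4$. The cell can be a leaf only if, in its first candidate dimension, the probes all lie among the $\kappa$ lowest or all among the $\kappa$ highest structure points.

Call the cell *central* if it has one candidate dimension and all probes lie among the middle $J$ points in that dimension. Since $\binom{\kappa}{m'}\le\frac\kappa J\binom J{m'}$, conditionally on the path so far,
$$\mathbb P(\text{leaf})\le2\binom{\kappa}{m'}\Big/\binom N{m'}\le16e^\lambda\sqrt{K/N}\;\mathbb P(\text{central}).$$
Each child of a central cell has at most $3N/4$ structure points. The sum of $\sqrt{K/N}$ over the central cells on the path of $x$ with $N\ge K'$ is therefore at most $C\sqrt{K/K'}$. Summing the display along the path proves the claim. ∎

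Next we bound the side lengths $\ell_j$ of the leaves. The argument runs under the empirical measure and so needs no density.

**Proposition 3.** *Given data and labels in $G$, for every rule and every $j$,*
$$\mathbb E\int\ell_j(A_n(x))\,d\mu(x)\le C\big(\delta_k^2+(k/n)^\gamma\big).$$

*Proof.* The bound is trivial unless $n/k$ is large and $4m\le\sqrt n$, so assume both. Boxes belong to $\mathcal U_{2D+1}$. By (1) and (2), every box with at least $K=C(k+\log n)$ structure points has at least $k$ estimation points, and the root has $N_0\ge cn$ structure points. We have $K/n\le C\sqrt{k/n}$, so $K'=\sqrt{Kn}\ge\max(64K,4m)$.

Follow the path of a uniformly chosen structure point $\xi$ until its cell has fewer than $K'$ structure points. Put $\beta=4\gamma$ and track
$$V=\ell_j(A)\,N^s(A)^{-\beta},$$
setting $V=0$ if the path ends in a leaf before then.

Suppose a cut divides the structure points in proportions $u$ and $1-u$, and average over $\xi$. A cut in a dimension other than $j$ multiplies $V$ by $u^{1-\beta}+(1-u)^{1-\beta}\le2^\beta$. A cut in dimension $j$ multiplies it by a convex combination of $u^{1-\beta}$ and $(1-u)^{1-\beta}$, which is at most $2^\beta\max(u,1-u)$.

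In a cell with $N\ge4m$ structure points we have $\lfloor N/4m\rfloor\ge N/8m$. With probability at least $1/2$, no probe is among the $\lfloor N/4m\rfloor$ lowest or highest points in dimension $j$. Independently, $j$ is the only candidate with probability at least $e^{-\lambda}/D$. The expected multiplier is therefore at most
$$2^\beta\Big(1-\frac{e^{-\lambda}}{16Dm}\Big)=2^\beta(1-\beta)\le1.$$
So $V$ is a supermartingale. Optional stopping and Proposition 2 give
$$\mathbb E\,\ell_j(A_n(\xi))\le(K'/N_0)^\beta+C\sqrt{K/K'}\le C(k/n)^\gamma.$$
The tree has at most $n/k$ leaves. Applying (1) to $\{x:\ell_j(A_n(x))>t\}$ and integrating over $t\in[0,1]$ completes the proof. ∎

Write $f^W=\mathbb E[W\mid X=\cdot\,]$. Let $f_n^W$ use the partition of $f_n$ but average $W$ in each leaf.

**Proposition 4.** *Let $g:[0,1]^D\to[-1,1]$ be $\Lambda$-Lipschitz for the $\ell^1$ norm. Given data and labels in $G$, for every rule,*
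$$\mathbb E\|f_n^W-f^W\|^2\le2\|f^W-g\|^2+C(1+\Lambda)\big(\delta_k+(k/n)^\gamma\big).$$

*Proof.* On each leaf, let $h$ equal the value of $g$ at one point of that leaf. The function $f_n^W$ minimizes the empirical loss in (3) among functions constant on the leaves. Hence
$$\|f_n^W-f^W\|^2\le\|h-f^W\|^2+C\delta_k\le2\|f^W-g\|^2+2\|h-g\|^2+C\delta_k.$$
Since $|h(x)-g(x)|^2\le2\Lambda\sum_j\ell_j(A_n(x))$, Proposition 3 applies. ∎

The forest does not truncate its predictions, so we must also limit the weight that a few large responses can receive. For an estimation point put $w_i=\mu(A_n(X_i))/N^e(A_n(X_i))$, and for other points put $w_i=0$.

**Proposition 5.** *Suppose that (1) holds for $N^e$ and that there are at least $k$ estimation points. Then for all $z_1,\dots,z_n\ge0$,*
$$\sum_iw_iz_i\le\frac Cn\sum_iz_i\Big(1+\frac{\log(2+\min(z_i,n))}k\Big)+\frac Ck.$$

*Proof.* Any union of $q$ leaves lies in $\mathcal U_{(2D+1)q}$. To see this, keep only the $q-1$ cuts that separate these leaves from each other, and then isolate each leaf with at most $2D$ further cuts. Put $e_A=(n\mu(A)-CN^e(A))_+$, with the constant of (1). It follows that any $q$ of the numbers $e_A$ sum to at most $C\psi(q)$.

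For a set $J$ of $s$ estimation points, let $c_A\in[0,1]$ be the fraction of the estimation points of leaf $A$ that belong to $J$. Then $\sum_Ac_A\le y:=s/k$. So $\sum_Ac_Ae_A$ is at most $C\psi(\lceil y\rceil)$ when $y\ge1$, and at most $Cy\psi(1)$ when $y<1$. Both are bounded by $Cy\log(2+n/y)$. Therefore
$$\sum_{i\in J}w_i\le\frac{Cs+\sum_Ac_Ae_A}n\le C\,\frac sn\Big(1+\frac{\log(n/s)}k\Big).$$

Apply this to the estimation points with $z_i>t$, and denote their number by $n\pi_t$. If $\pi_t\ge(1+t)^{-4}$, then $\log(1/\pi_t)\le4\log(2+\min(t,n))$. Otherwise $\pi_t\log(1/\pi_t)\le\sqrt{\pi_t}\le(1+t)^{-2}$. Integrating over $t>0$ gives the result. ∎

We can now state the main result.

**Theorem 6.** *Let $M_n\ge1$ be arbitrary, and consider the condition*
$$k_n\to\infty\qquad\text{and}\qquad\frac{m_n}{\log(n/k_n)}\to0.\tag{$\star$}$$

**Sufficiency.** *Assume $(\star)$ and $\mathbb EY^2<\infty$. For every $D$ and every rule, with or without data splitting, the forest is strongly consistent if either*

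*(a) $\liminf k_n/\log n>0$, or*

*(b) $\mathbb E[Y^2\log(2+|Y|)]<\infty$.*

*It is also consistent if*

*(c) it uses data splitting and a ranking rule, $f$ is bounded, and $X$ has a density on $[0,1]^D$ bounded above and away from zero.*

**Necessity.** *Let $D\ge3$ and use the CART rule, with or without data splitting. If $(\star)$ fails, the forest is inconsistent for some distribution with bounded $Y$. When $k_n\to\infty$, this distribution can be taken with $X$ uniform on $[0,1]^D$ and $Y=f(X)$.*

*Proof.* Under $(\star)$ we have $\delta_k\to0$ and $(k/n)^\gamma\to0$. Lipschitz functions are dense in $L^2(\mu)$, and $\mathbb P(G^c)$ is summable in $n$. Proposition 4 therefore shows that $f_n^W$ is strongly consistent for $f^W$ whenever $W$ is bounded.

For (a) and (b), take $W=Y\mathbb I\{|Y|\le b\}$ and $z_i=Y_i^2\mathbb I\{|Y_i|>b\}$. By Jensen's inequality,
$$\|f_n-f\|^2\le3\|f_n^W-f^W\|^2+3\sum_iw_iz_i+3\,\mathbb Ez_1.$$
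Let $F$ be the event that (1) fails for $N^e$. Lemma 7 gives $\mathbb P(F\mid X_i,Y_i)\le Cn^{-4}$. Since $w_i\le1$, we get $\mathbb E[\mathbb I_F\sum_iw_iz_i]=O(n^{-3})$, which is summable.

Outside $F$, Proposition 5 applies for large $n$, and its bound depends only on the data. By the law of large numbers, under (a) or (b) this bound has limit superior at most $C'\mathbb Ez_1$, almost surely and in expectation, with $C'$ independent of $b$. Now let $b\to\infty$.

For (c), take $W=f(X)$. A ranking rule ignores the estimation responses, so
$$\mathbb E\|f_n-f_n^W\|^2=\mathbb E\sum_{i\text{ estimation}}\operatorname{Var}(Y_i\mid X_i)\,\frac{\mu(A_n(X_i))}{N^e(A_n(X_i))^2}.$$
Labelings with at least $n/4$ estimation points contribute $O(1/k)$, by Lemma 8. The others contribute $O(ne^{-cn})$.

Necessity follows from Propositions 9 and 10 in Appendix A. ∎

## 6 Discussion

For fixed $m$, condition $(\star)$ reads $k_n\to\infty$ and $k_n/n\to0$. Case (c) then contains the theorem of Denil et al. (2014), with their density assumption read on the unit cube. Cases (a) and (b) cover the variant without data splitting, which came closest to Breiman's forest in their experiments.

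Proposition 4 also gives a rate. Suppose $m$ is fixed, $Y$ is bounded and $f$ is Lipschitz on $[0,1]^D$. Choosing $k_n\asymp n^{2\gamma/(1+2\gamma)}$ gives risk $O(n^{-\gamma/(1+2\gamma)}\sqrt{\log n})$, uniformly over all covariate distributions and all rules. We do not claim that this exponent is optimal.

The criterion displayed by Denil et al. (2014) does not weight the errors of the children by their sizes. Our positive results apply to it as to any other rule. The necessity of the condition on $m_n$ is proved for the standard weighted criterion, and only for $D\ge3$.

## 7 Conclusion

The two simplifications in the model of Denil et al. (2014) play different roles. Data splitting is not needed for consistency. A restriction of the split search is needed, and $m_n=o(\log(n/k_n))$ is exactly the right one. Our results leave open the exact condition in dimension two and the effect of letting $\lambda$ grow with $n$.

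## A Technical results

**Lemma 7.** *Inequalities (1)–(3) hold with probability at least $1-Cn^{-4}$. For (1), this remains true conditionally on any one observation.*

*Proof.* Fix $r$ points. Allowing empty leaves, we may assume that a tree has exactly $q$ leaves. Its shape, its cut dimensions and the number of points in each leaf determine which points go to which leaf. Hence $\mathcal U_q$ picks out at most
$$S_q(r)\le4^qD^q\binom{r+q}{q}2^q\le\big(8eD(1+r/q)\big)^q$$
subsets of the points.

We use the Vapnik–Chervonenkis relative deviation bounds (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $S$, let $t=(\log S(2n)+\log(4/\delta))/n$. Then each of
$$P-P_n\le2\sqrt{tP},\qquad P_n-P\le2\sqrt{tP_n}$$
holds uniformly over the class with probability at least $1-\delta$. These imply $P\le2P_n+4t$ and $P_n\le2P+4t$. Apply them to the labeled points, with $\delta=n^{-5}$, for each $q\le n$. This gives (1) and (2), which are trivial for $q>n$. For the conditional statement, apply (1) to the other $n-1$ observations and enlarge $C$.

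For (3), take $q=\lfloor n/k\rfloor$. The supremum in the Rademacher average of the functions $h$ is attained at leaf values $\pm1$. By Massart's finite class bound, this average is at most $\sqrt{2\log S_q(n)/n}\le C\delta_k$. Symmetrization and contraction then bound the expected supremum in (3) by $C\delta_k$. The bounded differences inequality adds at most $C\sqrt{\log n/n}\le C\delta_k$, outside an event of probability $n^{-4}$. ∎

The leaf size constraint makes the partition depend on the estimation covariates even under data splitting. The next lemma accounts for this dependence.

**Lemma 8.** *In case (c), fix the structure points, the random seeds of all nodes, and one estimation point $x$. Let there be $r$ further estimation points, independent with law $\mu$, where $r+1\ge n/4\ge k$. Then*
$$\mathbb E\big[\mu(A_n(x))/N^e(A_n(x))^2\big]\le C/(nk),$$
*where $C$ also depends on the density bounds.*

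*Proof.* The leaf of $x$ and the siblings along its path partition the cube into *pieces*, each with $N(S):=N^e(S)\ge k$. Let $|S|$ denote volume, let $S^x$ be the smallest box containing $S$ and $x$, and put $\phi(S)=|S|/|S^x|$ and $v=k/n$.

Consider the siblings cut off on one side of $x$ in one dimension. Their boxes $S^x$ are nested, and each loses at least $|S|$ in volume before the next. Telescoping in each of the $2D$ directions gives
$$\sum_{|S|\ge v/4}\frac{\phi(S)^2}{|S|}=\sum_{|S|\ge v/4}\frac{|S|}{|S^x|^2}\le\frac Cv.\tag{4}$$

Add an estimation point $y$ that lies in the middle half of every side of a piece $S$. Let $S'$ be the piece containing $y$ in the new tree. We claim that
$$|S'|\ge|S|/4,\qquad\phi(S')\ge\phi(S)/4,\qquad N(S')\le2N(S).$$
This is clear if the path of $x$ is unchanged. Otherwise the first change occurs at a cell containing $S$, where $y$ makes a new cut admissible. The child containing $y$ then has exactly $k$ estimation points. It is a sibling or the new leaf, so it equals $S'$, and it contains at least a quarter of $S$.

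If $x\in S'$, then $\phi(S')=1$. If not, by symmetry suppose that the new cut is in dimension $j$ and that $S'$ has side $(\alpha,t]$ with $t<x_j$. Let $S$ have side $(a,b]$. Then $\alpha\le a$ and $t-a\ge(b-a)/4$, so
$$\phi(S')=\frac{t-\alpha}{x_j-\alpha}\ge\frac{t-a}{x_j-a}\ge\frac{\phi(S)}4,$$
which proves the claim.

Let $F_r=\mathbb E\sum_{|S|\ge v}\phi(S)^2|S|/N(S)^2$, so that $F_r\le1$. Draw $y$ from $\mu$. The lower density bound, the claim, and exchangeability of the $r+1$ random points give
$$cF_r\le\frac{64}{r+1}\,\mathbb E\sum_{|S'|\ge v/4}\frac{\phi(S')^2}{N(S')}.$$
For $\epsilon\in(0,1)$ we have $1/N(S')\le\epsilon n|S'|/N(S')^2+1/(\epsilon n|S'|)$. When $|S'|<v$, the second term alone is an upper bound. Using (4) and taking $\epsilon$ small, we obtain
$$F_r\le\tfrac12F_{r+1}+C/(nk).$$
This holds for all larger $r$ as well, so iteration gives $F_r\le2C/(nk)$. The leaf has $\phi=1$, and leaves of volume below $v$ contribute at most $v/k^2=1/(nk)$. The upper density bound finishes the proof. ∎

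**Proposition 9.** *If $k_n\not\to\infty$, then for every rule and all $m_n,M_n$ the forest is inconsistent for some distribution with bounded $Y$.*

*Proof.* Pass to a subsequence on which $k$ is constant. Let $X=(U,\dots,U)$ with $U$ uniform, and let $Y$ be an independent random sign, so that $f=0$. Fix $x$ on the diagonal and condition on the data. Every cell meets the diagonal in an interval.

With data splitting, $\lceil\sqrt N\rceil$ consecutive structure points enclose fewer than $k$ estimation points with probability at most $C_ke^{-c\sqrt N}$. Take a union bound over such runs among the $N$ nearest structure points on either side of $x$, and over $N\ge K'$. The hypothesis of Proposition 2 with $K=1$ then holds with probability tending to one as $K'\to\infty$. Without data splitting it holds once $K'\ge k^2$.

We can therefore choose $K'$, and then $Q$, independently of $n$ and the data, with the following property for large $n$. With conditional probability at least $3/4$, the tree averages a nonempty set of points taken from the $Q$ nearest on either side of $x$. With probability at least $4^{-Q}$, all these points have $Y_i=1$. The conditional mean of the forest prediction is then at least $1/2$, so the risk is at least $4^{-Q-1}$. ∎

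**Proposition 10.** *Let $D\ge3$ and use the CART rule. Suppose $k_n\to\infty$ and $\log(n/k_n)\le\Gamma_0m_n$ along a subsequence, for some constant $\Gamma_0$. Then there is a bounded $f$ such that the forest is inconsistent for $X$ uniform on $[0,1]^D$ and $Y=f(X)$.*

*Proof.* Suppose first that $n/k$ is bounded along a further subsequence, and take $f(x)=\sin(2\pi\nu x_1)$. By the uniform law of large numbers over boxes, with probability tending to one every leaf has volume at least some $c'>0$ independent of $\nu$. Every prediction then has absolute value at most $1/(\pi\nu c')+o(1)$, and a large $\nu$ gives inconsistency.

We may thus assume that $n/k\to\infty$, and hence $m\to\infty$. The function $f$ will have three parts. An interaction is hidden in a corner of the cube. A Weierstrass-type series keeps the cuts in the last dimension balanced, so the sample is used up in $O(\log(n/k))$ steps. A third part pushes all other cuts to the edge of the search range, where each removes a fraction of about $1/m$.

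**Step 1: construction.** Let $B=2^{42}$, $L=L_n=\lfloor\log_B(n/k)\rfloor$ and $n_s=nB^{-s}$. Constants are chosen in this order: a small $\eta$, fixed in Step 6; then a small $\epsilon$ and a large integer $L_0$; then a large $\nu$ with $\nu\eta$ an integer. Finally $n$ is taken large. Constants $C_\eta$ may depend on $\eta$ and $D$.

Thin the subsequence to $n(1)<n(2)<\cdots$ with $k_{n(p)}\ge2^{50p}$. For $i\ge0$ put
$$r_i=r+\min_{p\ge1}\big(p+|i-L_{n(p)}|\big),\qquad a_i=2^{-r_i},$$
where the integer $r$ is so large that $\sum_i\sqrt{a_i}\le\epsilon$. Consecutive $a_i$ differ by a factor of at most 2. For $n=n(p)$ and $s\le L$ we have $a_s\ge2^{-r-p-(L-s)}$ and $n_s\ge kB^{L-s}$. Hence
$$\max_{s\le L}\;n_s^{-1/6}/a_s^7\to0.\tag{5}$$

At most $2^{r_i}$ indices share the value $r_i$. We can therefore choose distinct integers $0<\nu_i\le2a_i^{-2}$, each an odd multiple of $2^{r_i}$. Let $T_i$ be the set of $z$ for which the fractional part of $B^{i+2}z$ is at most $a_i$. Writing $z=x_D$, define
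$$H(x)=\sin(2\pi\nu x_1)\sin(2\pi\nu x_2)\,\mathbb I\{x_1,x_2>1-\eta\},\qquad w(z)=\sum_ia_i\sin(2\pi B^iz),$$
$$f(x)=H(x)+w(z)+\sum_{j<D}\sum_ia_i^3\,\mathbb I\{z\in T_i,\ x_j\le1-\eta\}\sin\big(2\pi(\nu_ix_j+B^{i-1}z)\big).$$
Then $|f-H|\le D\epsilon\le1/100$.

Fix a query point $x$ such that $x_j>1-\eta$ for all $j<D$, $H(x)\ge0.9$, and $\operatorname{dist}(x_D,T_i)>a_iB^{-i-2}$ for all $i$. The last requirement excludes values of $x_D$ of measure at most $3\epsilon$, so such points form a set of positive measure.

Call a cell containing $x$ *regular of level $s$*, where $s\le L-L_0$, if up to endpoints it has the form
$$\prod_{j<D}(\alpha_j,1]\times I,\qquad1-\alpha_j\ge2\eta,\qquad B^{-s-1}<|I|\le B^{-s}.$$
The root is regular. In a regular cell, all one-dimensional marginals of $H$ vanish.

**Step 2: sampling error.** Let $h$ be a function on a side $(\alpha,\alpha']$, with primitive $\Phi$. For a threshold $t$ at fraction $u$ of the side, put
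$$S_h(u)=\frac{\Phi(t)-(1-u)\Phi(\alpha)-u\Phi(\alpha')}{\alpha'-\alpha},\qquad\sigma_h(u)=\frac{|S_h(u)|}{\sqrt{u(1-u)}}.$$
Here $S_h$ is $u(1-u)$ times the difference between the left and right means of $h$. It is linear in $h$, it vanishes on constants, and $\sigma_h\le\sup|h|$. The population score $\sigma$ of a cut is $\sigma_h$, where $h$ is the marginal of $f$ in the cell.

Let $\mathcal E$ be the following event. For every $s\le L$ and every box in the slab $\{|z-x_D|\le B^{-s}\}$, the counts and response sums of both kinds of points are within $n_s^{2/3}$ of their expectations. To bound its probability, divide each side of the slab into $\lceil n_s\rceil$ parts. Each box lies between two grid boxes whose expected counts differ by $O(1)$. Bernstein's inequality gives failure probability at most $Cn_s^{2D}\exp(-cn_s^{1/3})$ at level $s$. Since $n_s\ge kB^{L-s}$, we get $\mathbb P(\mathcal E)\to1$. From now on we condition on data and labels in $\mathcal E$.

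A regular cell has expected count at least $n_s/C_\eta$. The empirical versions of $u$ and $S_h(u)$ are therefore within $e=C_\eta n_s^{-1/3}$ of their population values. If $u(1-u)\le2e$, both scores are $O(\sqrt e)$ because $f$ is bounded. Otherwise they differ by $O(e/\sqrt{u(1-u)})=O(\sqrt e)$. By (5), every cut satisfies
$$|\hat\sigma-\sigma|\le a_s^7.\tag{6}$$

Put $\tau_s=C_\eta(B^{s-L}+n_s^{-1/3})$ with a large enough constant. For large $L_0$ and $n$ we have $\tau_s\le\eta/400$. Every cut with $u\in[\tau_s,1-\tau_s]$ is admissible, and so is every cut in the same dimension that divides the structure points in the same way.

Let $\rho$ be the largest fraction of a side that lies beyond the probes, over all dimensions and both ends. Call the cell *wide* if $\rho\le\eta/400$. Among $N$ points, the lowest probe has expected rank at most $1+N/m$. If the cell is not wide, the probes miss an extreme fraction $\eta/800$ of the structure points. So, conditionally on the path,
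$$\mathbb E\rho\le2D/m+\tau_s,\qquad\mathbb P(\text{not wide})\le2De^{-\eta m/800}.\tag{7}$$
In each candidate dimension of a wide regular cell, every threshold with $u\in[\rho+\tau_s,1-\rho-\tau_s]$ has the same empirical score as some admissible candidate. In particular, the cell is split.

**Step 3: the terms visible at level $s$.** Call an index $i$ *early*, *active* or *late* according as $i<s-r_s/2$, $|i-s|\le r_s/2$ or $i>s+r_s/2$.

If $i$ is early, then $d=s-i\ge3$ and $r_i\le3d$. Thus $|I|\le B^{2-d}B^{-i-2}\le a_iB^{-i-2}$, and the choice of $x_D$ gives $I\cap T_i=\emptyset$.

If $i$ is active, then $r_i\ge r_s/2$, so $a_i^2\le a_s$. For small $\epsilon$ we obtain
$$\sum_{\text{active}}a_i^3\le\epsilon a_s,\qquad\sum_{\text{late}}a_i^3B^{s+2-i}\le B^2a_s^{21}\le a_s^7.\tag{8}$$

Let $\chi_i(z)=\mathbb I\{z\in T_i\}\exp(2\pi\sqrt{-1}\,B^{i-1}z)$, and let $c_i$ be its mean over $I$. A shift by $B^{1-i}/2$ reverses the sign of $\chi_i$, so its integral over any interval has modulus at most $B^{1-i}$. Also $|I\cap T_s|\ge a_s|I|/2$, and the phase of $\chi_s$ varies by at most $2\pi/B$ on $I$. Therefore
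$$|c_i|\le B^{s+2-i},\qquad|c_s|\ge a_s/4.\tag{9}$$

**Step 4: cuts in dimension $D$ are balanced.** Consider a wide regular cell. The marginal of $f$ in $z$ is $w+\sum_ig_i$, where $g_i=a_i^3\operatorname{Im}(b_i\chi_i)$ for constants with $|b_i|\le D$. Write $v=u(1-u)$.

For $i\ge s$, the $i$th term of $w$ together with $g_i$ contributes to $|S|$ at most
$$4a_i\min(v,B^{s+2-i})\le4a_s2^{i-s}v^{3/4}B^{(s+2-i)/4}.$$
For $i<s$, the $i$th term of $w$ oscillates on $I$ by at most $2\pi a_s(2/B)^{s-i}$. By Step 3, the $g_i$ with $i<s$ have total size at most $D\epsilon a_s$ on $I$. These terms contribute at most $Ca_sv$. Summing,
$$\sigma\le Ca_sv^{1/4}.\tag{10}$$

For a lower bound, let $l=s+2$ and $\Delta=B^{-l}/2$. Choose $y$ with $B^ly$ an integer and $y\pm\Delta$ in the middle half of $I$. The second difference of a primitive of $w$ at $y-\Delta,y,y+\Delta$ equals
$$\frac1\pi\sum_ia_iB^{-i}\cos(2\pi B^iy)\big(1-\cos(\pi B^{i-l})\big).$$
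The terms with $i>l$ vanish, and the term $i=l$ is $2a_lB^{-l}/\pi$. The remaining terms total at most $\frac\pi2a_lB^{-l}\sum_{d\ge1}(2/B)^d$ in absolute value. So the second difference exceeds $a_lB^{-l}/2$, and $|S_w|\ge a_s/(32B^2)$ at one of the three points.

By (8), the $g_i$ change $S$ by at most $D(\epsilon a_s+a_s^7)$. For small $\epsilon$, that point therefore has $\sigma\ge ca_s$. Comparing with (6) and (10), a cut selected in dimension $D$ has $u(1-u)\ge c_0$, where $c_0>0$ is an absolute constant.

**Step 5: cuts in the other dimensions remove little.** Consider a wide regular cell and a side $(\alpha,1]$ in dimension $j<D$. Up to a constant, the marginal of $f$ is
$$\mathbb I\{t\le1-\eta\}\sum_ia_i^3\operatorname{Im}\big(c_i\exp(2\pi\sqrt{-1}\,\nu_it)\big).$$
Early terms vanish. By (8) and (9), late terms change any score by at most $a_s^7$.

Let $\Phi$ be a primitive of the active part. It is constant to the right of $1-\eta$, and to the left it has period $2^{-\lceil r_s/2\rceil}\le\sqrt{a_s}$. Its oscillation $\Omega$ is at least the modulus of its Fourier coefficient at frequency $\nu_s$. The frequencies are distinct, so
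$$\Omega\ge\frac{a_s^3|c_s|}{4\pi\nu_s}\ge\frac{a_s^6}{32\pi}.$$
By (6), the rescaled score $(1-\alpha)\hat\sigma/\Omega$ is therefore within $1/100$ of
$$\sigma^*(u)=\frac{|\Phi(t)-(1-u)\Phi(\alpha)-u\Phi(1)|}{\Omega\sqrt{u(1-u)}}\le\frac1{\sqrt{u(1-u)}}.$$
For $t\ge1-\eta$ we have the stronger bound $\sigma^*\le\sqrt{(1-u)/u}\le1$.

Put $u_*=\rho+\tau_s+\sqrt{a_s}/(2\eta)$, which is at most $\eta/100$ for small $\epsilon$. The thresholds with $u\in[\rho+\tau_s,u_*]$ cover a full period of $\Phi$. Across them, the linear part of the numerator changes by at most $\Omega/2$. One of them thus has $\sigma^*\ge1/(4\sqrt{u_*})$.

Consequently, a cut selected in dimension $j$ has $\sigma^*\ge1/(5\sqrt{u_*})>1$. This forces $t<1-\eta$, so $1-u>\eta$ and $x$ goes to the right child. It also forces $u(1-u)\le25u_*\le\eta/4$. We conclude that
$$u\le1/4\qquad\text{and}\qquad u\le50u_*.\tag{11}$$

**Step 6: the interaction stays hidden.** Follow the path of $x$ until it reaches a cell that is not regular or not wide. At each cell, $D$ is the only candidate dimension with probability at least $e^{-\lambda}/D$. By Step 4, each such event either ends the process or shrinks $|I|$ by a factor of at most $1-c_0$. The expected number of regular cells visited at each level is therefore at most a constant $C_1=C_1(D,\lambda)$.

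There are at most $\log(n/k)\le\Gamma_0m$ levels. By (7), the probability of meeting a regular cell that is not wide tends to zero. By (7) and (11), the fractions $u$ removed in dimensions $j<D$ have expected sum at most
$$50C_1\sum_{s\le L-L_0}\Big(\frac{2D}m+2\tau_s+\frac{\sqrt{a_s}}{2\eta}\Big)\le50C_1(2D\Gamma_0+1)=:\Gamma,$$
once $\epsilon$ is small and $L_0$ and $n$ are large. The constant $\Gamma$ does not depend on $\eta$, so we may fix $\eta=e^{-8\Gamma}/2$.

By Markov's inequality, the sum is at most $4\Gamma$ with probability at least $3/4$. Since $1-u\ge e^{-2u}$ for $u\le1/4$, all sides in dimensions $j<D$ then keep length at least $2\eta$. Regularity can then end only because $I$ becomes too short. Hence, with unconditional probability at least $2/3$ for large $n$, the event $\mathcal E$ holds and the last side of $A_n(x)$ has length at most $B^{-s_0}$, where $s_0=L-L_0$.

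On this event, the sampling errors in the leaf are at most $n_{s_0}^{2/3}=o(k)$, because $n_{s_0}<kB^{L_0+1}$. The leaf contains at least $k$ estimation points, so its volume is at least $k/(2n)$. Its first side therefore has length at least $B^{-L_0-1}/2$, and the mean of $H$ over the leaf is at most $2B^{L_0+1}/(\pi\nu)$. The prediction is within $o(1)$ of the mean of $f$ over the leaf, so for large $\nu$ it is at most $1/10$.

Every prediction is at most $1.01$. Thus the expected prediction of a tree at $x$, and so of the forest, is below $1/2$ for large $n$, whereas $f(x)\ge0.89$. This holds for a set of points $x$ of positive measure. By Jensen's inequality and Fatou's lemma, the risk stays bounded away from zero along the subsequence. ∎
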